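# How many point smoothing steps does multigrid need on grids with arbitrary hanging nodes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric V-cycle for symmetric elliptic problems whose coefficients are Lipschitz on each coarse element. The discretization uses continuous linear elements on locally refined simplicial grids in two or three dimensions, with no bound on the number of hanging nodes. The smoother is a point relaxation at all unconstrained nodes of a level. First, we show that a number of smoothing steps proportional to the level gives a uniform error bound, both for symmetric Gauss–Seidel in any order and for suitably damped Jacobi. Then, we show that this linear growth is necessary in the worst case. For the Laplacian in the plane, there are grids with $J$ levels and an ordering of the nodes for which $m$ steps leave a contraction number of at least $1-Cm/J$. The loss disappears if Gauss–Seidel visits the finest nodes first, or if $\ell_1$-Jacobi is used. The contraction number is then at most $C/(C+m^\alpha)$, with $C$ and $\alpha>0$ independent of the number of levels and of the refinement regions. The rate $1/m$ can fail even for the Laplacian on a convex domain.

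## 1. Introduction

The contraction number of a V-cycle is expected to stay away from one as levels are added, and to become small as the number $m$ of smoothing steps grows. On quasi-uniform grids, Braess and Hackbusch [7] obtained both properties under full elliptic regularity, with the bound $C/(C+m)$. Brenner [10] proved algebraic decay in $m$ for Richardson smoothing under partial regularity.

On locally refined grids, the theory has concentrated on the first property and on *local* smoothing, which relaxes only nodes in or next to the newly refined region. Bramble, Pasciak, Wang and Xu [9] gave a bound that deteriorates with the number of levels, and Bramble and Pasciak [8] removed the deterioration. Bisection grids are treated in [11]. None of these bounds tends to zero as $m$ grows.

Aulisa, Bornia, Calandrini and Capodaglio [1] remarked that the benefit of local smoothing saturates. They studied *global* smoothing on grids with any number of hanging nodes per edge, using successive subspace correction (SSC) smoothers that include a solve on the coarsest space. Their bounds are uniform when level $k$ receives $m_k\sim k^2$ steps. Aulisa, Capodaglio and Ke [2] constructed the continuous nodal basis on such grids and found in computations that global smoothing keeps improving with $m$. See [13] for another computational comparison of local and global strategies.

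This nodal basis is the piecewise linear analogue of the truncated hierarchical B-splines [12]. For those, Bracco, Cho, Giannelli and Vázquez [6] proved optimality of an additive preconditioner under a grading condition. They observed numerically that, without grading, the largest eigenvalue can grow with the number of levels.

Here we ask how many steps global smoothing needs when the smoother is point relaxation in the continuous nodal basis. We know of no earlier answer. Let $\gamma_J$ be the contraction number with $J$ levels and $m$ steps per level. For linear elements and coefficients that are Lipschitz on each coarse element, we prove the following.

- For symmetric Gauss–Seidel in any order, and for Jacobi damped by the reciprocal of the largest eigenvalue of the diagonally scaled matrix, $(1-\gamma_J)^{-1}\le C(1+J/m)$ (Theorem 1).
- For the Laplacian in the plane, this bound is attained up to a constant: by Jacobi on suitable grids, and by Gauss–Seidel on the same grids with a suitable order. On these grids, Jacobi with any fixed damping makes the cycle diverge for large $J$ (Theorem 2).
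- For Gauss–Seidel ordered from fine to coarse nodes, and for $\ell_1$-Jacobi, $\gamma_J\le C/(C+m^\alpha)$ for some $\alpha>0$, uniformly over the refinement regions. For Gauss–Seidel it suffices to relax the $O(1+\log m)$ finest generations of nodes (Theorem 1).
- In general $\alpha$ cannot exceed $3/5$, even for the Laplacian on a convex polygon (Theorem 3).

In particular, global smoothing can be slower than local smoothing by a factor of order $J$, although it only adds exact relaxations.

Section 2 gives an abstract upper and lower bound for the V-cycle, and Section 3 introduces the smoothers. Section 4 applies these tools to locally refined grids and contains the three theorems. Section 5 lists what remains open.

## 2. The multigrid algorithm

Let $V_0\subset\dots\subset V_J$ be finite-dimensional spaces with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|_E$. Let $P_k$ be the $a$-orthogonal projection onto $V_k$. On level $k\ge1$ we are given an integer $m_k\ge1$ and a linear smoothing iteration whose error operator $S_k$ is $a$-symmetric.

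**Algorithm 1 (V-cycle).** On level $0$, solve exactly. On level $k\ge1$:

1. Apply $m_k$ smoothing steps.
2. Correct by one V-cycle on level $k-1$ for the residual equation, started from zero.
3. Apply $m_k$ smoothing steps.

Set $T_0=P_0$ and $T_k=(I-S_k^{m_k})P_k$. The error operator of the cycle is $\mathcal E^*\mathcal E$, where
$$\mathcal E=(I-T_0)(I-T_1)\cdots(I-T_J),$$
see [9, 16]. The contraction number is $\gamma_J=\|\mathcal E\|_E^2$. The factors with $k<J$ change only the component in $V_{J-1}$, so
$$\gamma_J\ge\|(I-P_{J-1})S_J^{m_J}\|_E^2.\tag{1}$$

### 2.1. Convergence analysis

**Assumption 1.** The spectrum of every $S_k$ lies in $[0,1]$.

The energy removed from $x$ on level $k$ is $\delta_k(x)^2=\|x\|_E^2-\|(I-T_k)x\|_E^2$. For $k\ge1$ and $y=P_kx$, it equals $a((I-S_k^{2m_k})y,y)$. For $t\in[0,1]$ we have $(1-t^m)^2\le1-t^{2m}$ and $2m(1-t)t^{2m}\le1-t^{2m}\le2m(1-t)$. Hence Assumption 1 gives
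$$\|T_kx\|_E\le\delta_k(x)\le\|P_kx\|_E\qquad(k\ge0),\tag{2}$$
$$2m_k\,a((I-S_k)S_k^{m_k}y,S_k^{m_k}y)\le\delta_k(x)^2\le2m_k\,a((I-S_k)y,y)\qquad(k\ge1).\tag{3}$$

For $w\in V_k$ define
$$|w|_k=\sup\{a(x,w):x\in V_k,\ a((I-S_k)x,x)\le1\}\in[0,\infty].$$
The next lemma is a one-sided form of the Xu–Zikatanov identity [17].

**Lemma 1 (Upper bound).** *Let Assumption 1 hold. Suppose that every $u\in V_J$ can be written as $u=\sum_{k=0}^Ju_k$, with $u_k\in V_k$ and*
$$\sum_{k=1}^J\frac{|u_k|_k^2}{m_k}+\sum_{k=0}^J\|P_kw_k\|_E^2\le c_0\|u\|_E^2,\qquad w_k=\sum_{j>k}u_j .$$
*Then $\gamma_J\le 2c_0/(1+2c_0)$.*

*Proof.* Let $e_J=e$ and $e_{k-1}=(I-T_k)e_k$. Then $e_{-1}=\mathcal Ee$ and $\sum_k\delta_k(e_k)^2=\|e\|_E^2-\|\mathcal Ee\|_E^2$. Since $\mathcal Ee=e_{k-1}-\sum_{j<k}T_je_j$,
$$a(\mathcal Ee,u)=\sum_ka(e_{k-1},u_k)-\sum_ka(T_ke_k,P_kw_k).$$
In the first sum, the term $k=0$ vanishes. For $k\ge1$ we have $P_ke_{k-1}=S_k^{m_k}P_ke_k$, so (3) bounds the $k$-th term by $(2m_k)^{-1/2}\delta_k(e_k)|u_k|_k$. We bound the second sum by (2). Taking $u=\mathcal Ee$ and applying the Cauchy–Schwarz inequality gives
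$$\|\mathcal Ee\|_E^2\le2c_0\big(\|e\|_E^2-\|\mathcal Ee\|_E^2\big).\qquad\square$$

**Lemma 2 (Lower bound).** *Let Assumption 1 hold. For every $e\in V_J$,*
$$(1-\gamma_J)\|e\|_E^2\le4\Big(\sum_{k=0}^J\delta_k(e)\Big)^2.$$

*Proof.* Let $\mathcal L_k(x)^2=\|x\|_E^2-\|(I-T_0)\cdots(I-T_k)x\|_E^2$ and $\mathcal L_{-1}=0$. Each $\mathcal L_k$ is a seminorm bounded by $\|\cdot\|_E$, and
$$\mathcal L_k(e)^2=\delta_k(e)^2+\mathcal L_{k-1}(e-T_ke)^2.$$
By (2), $\mathcal L_k(e)\le\mathcal L_{k-1}(e)+2\delta_k(e)$. Sum over $k$ and use $(1-\gamma_J)\|e\|_E^2\le\mathcal L_J(e)^2$. $\square$

## 3. Point smoothers

Let $\phi_1,\dots,\phi_p\in V_k$ be linearly independent. Let $\pi_i$ be the $a$-orthogonal projection onto the span of $\phi_i$. Denote by $\rho_k$ the largest eigenvalue of $\sum_i\pi_i$, which is also that of the diagonally scaled stiffness matrix. Put $D_i=\sum_j|a(\phi_i,\phi_j)|$.

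**Definition 1 (Smoothers).**

- *Symmetric Gauss–Seidel:* $S_k=G^*G$, where $G=(I-\pi_p)\cdots(I-\pi_1)$.
- *Jacobi with damping $\omega_k>0$:* $S_k=I-\omega_k\sum_i\pi_i$.
- *$\ell_1$-Jacobi* [3]: $S_kx=x-\sum_iD_i^{-1}a(x,\phi_i)\phi_i$.

Assumption 1 holds for Gauss–Seidel, and for Jacobi if $\omega_k\le1/\rho_k$. It holds for $\ell_1$-Jacobi because $\|\sum_i w_i\phi_i\|_E^2\le\sum_i D_iw_i^2$.

**Lemma 3.** *Let $w=\sum_iw_i\phi_i$. For the three smoothers, $|w|_k^2$ is bounded respectively by*
$$\sum_j\Big\|\pi_j\sum_{i\ge j}w_i\phi_i\Big\|_E^2,\qquad\omega_k^{-1}\sum_iD_iw_i^2,\qquad\sum_iD_iw_i^2.$$
*Moreover, with $\omega_k\le1/\rho_k$ in the Jacobi case, all three satisfy*
$$a((I-S_k)x,x)\le4\sum_i\|\pi_ix\|_E^2\qquad(x\in V_k).\tag{4}$$

*Proof.* For Gauss–Seidel, let $x_0=x$, $r_j=\pi_jx_{j-1}$ and $x_j=x_{j-1}-r_j$. Then $a((I-S_k)x,x)=\sum_j\|r_j\|_E^2$. Since $a(x_i,\phi_i)=0$, we have $a(x,\phi_i)=\sum_{j\le i}a(r_j,\phi_i)$. Therefore
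$$a(x,w)=\sum_ja\Big(r_j,\pi_j\sum_{i\ge j}w_i\phi_i\Big).$$
We also have $\sum_j\|r_j\|_E^2\le2a(x,x-Gx)=2\sum_ja(\pi_jx,r_j)$. Both claims now follow from the Cauchy–Schwarz inequality.

For the other two smoothers, $a((I-S_k)x,x)=\sum_i\widetilde D_i^{-1}a(x,\phi_i)^2$, where $\widetilde D_i=\|\phi_i\|_E^2/\omega_k$ or $\widetilde D_i=D_i$. Thus $|w|_k^2\le\sum_i\widetilde D_iw_i^2$. It remains to use $\|\phi_i\|_E^2\le D_i$ and $\rho_k\ge1$. $\square$

## 4. Local refinement with arbitrary hanging nodes

### 4.1. Model problem and finite element spaces

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming simplicial triangulation $\mathcal T_0$. On $H_0^1(\Omega)$ let
$$a(u,v)=\int_\Omega\Theta\nabla u\cdot\nabla v,$$
where $\Theta$ is symmetric, uniformly positive definite, and Lipschitz on each element of $\mathcal T_0$. We write $\|\cdot\|$ for the $L^2$ norm. Constants, including those implied by $\lesssim$ and $\simeq$, depend only on $\Omega$, $\mathcal T_0$ and $\Theta$.

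Elements and nodes *of level $k$* are those of the $k$-fold uniform midpoint refinement of $\mathcal T_0$, performed by the rule of [4] if $n=3$. Let $\overline V_k\subset H_0^1(\Omega)$ be the linear finite element space on this uniform grid. Let $\overline\phi_{k,z}$ be its hat functions and $\overline Q_k$ the $L^2$ projection onto it, with $\overline Q_{-1}=0$.

We use two standard facts, the norm equivalence [5, 8] and the strengthened Cauchy–Schwarz inequality [8, 16]:
$$\|v\|_E^2\simeq\sum_{l=0}^J4^l\|(\overline Q_l-\overline Q_{l-1})v\|^2\qquad(v\in\overline V_J),\tag{5}$$
$$|a(u,w)|\lesssim2^{-(l-j)/2}\|u\|_E\,2^l\|w\|\qquad(u\in\overline V_j,\ w\in\overline V_l,\ l\ge j).\tag{6}$$
Inequality (6) follows by integrating by parts on each element of level $j$ and using inverse trace inequalities.

**Definition 2 (Irregular grids, as in [1]).** Let $\overline\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_J$, where $\Omega_k$ is any union of closed elements of level $k-1$. The grid $\mathcal T_k$ is obtained by refining the elements of $\mathcal T_{k-1}$ that lie in $\Omega_k$. The space $V_k\subset\overline V_k$ consists of the continuous functions that vanish on $\partial\Omega$ and are affine on each element of $\mathcal T_k$. We put $\Omega_j=\overline\Omega$ for $j<0$ and $\Omega_{J+1}=\emptyset$.

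Following [9], define $\widehat Q_kv\in\overline V_k$ for $v\in V_J$ by its nodal values. It equals $\overline Q_kv$ at the level-$k$ nodes interior to $\Omega_{k+1}$, and $v$ at the other level-$k$ nodes. Put $\widehat Q_k=0$ for $k<0$.

On a level-$k$ element not contained in $\Omega_{k+1}$, the function $v$ is affine, and so $\widehat Q_kv=v$ there. Every node at which $\widehat Q_kv\ne\overline Q_kv$ is a vertex of such an element. Hence $\widehat Q_k$ is a projection onto $V_k$, and
$$\operatorname{supp}(v-\widehat Q_kv)\subset\Omega_{k+1},\qquad\|\widehat Q_kv-\overline Q_kv\|\lesssim\|v-\overline Q_kv\|.\tag{7}$$

Let $\mathcal I_k$ be the set of level-$k$ nodes interior to $\Omega_k$. Then $\mathcal N_k=\mathcal I_0\cup\dots\cup\mathcal I_k$ is the set of interior vertices of $\mathcal T_k$ that are not hanging. The *generation* of $z\in\mathcal N_k$ is
$$g(z)=\max\{j\le k:z\in\mathcal I_j\}.$$

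By (7), $V_k=V_{k-1}+\operatorname{span}\{\overline\phi_{k,y}:y\in\mathcal I_k\}$. The nodal basis $\{\phi_z:z\in\mathcal N_k\}$ of $V_k$ is therefore obtained recursively.

- For $z\in\mathcal I_k$, take $\phi_z=\overline\phi_{k,z}$. If $z$ had a basis function in $V_{k-1}$, that function was a hat function supported in $\Omega_k$, so it lies in the span of the new ones.
- For the other $z$, take the basis function from $V_{k-1}$ and *truncate* it at every $y\in\mathcal I_k$. Truncation at $y$ replaces $v$ by $v-v(y)\overline\phi_{k,y}$.

Truncation is linear and order preserving on $\overline V_k$. By induction,
$$0\le\phi_z\le\overline\phi_{g(z),z},\qquad\sum_z\phi_z\le1.\tag{8}$$
In particular, at most $n+1$ basis functions of each generation are nonzero on a given level-$k$ element.

Each $z\in\mathcal N_k$ is a vertex of an element of $\mathcal T_k$ of level $g(z)$. Equivalence of norms on that element, together with (8), gives
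$$\sum_{z\in\mathcal N_k}w(z)^2\int_\Omega\phi_z\lesssim\|w\|^2\qquad(w\in V_k).\tag{9}$$
Unless stated otherwise, the smoothers on level $k$ use this whole basis.

### 4.2. Arbitrary refinement regions: upper bounds

A Gauss–Seidel order is called *fine-to-coarse* if $g(z)$ is non-increasing along the list.

**Lemma 4 (Smoothing property).** *Let $k,s\ge1$, and let $w\in V_k$ be supported in $\Omega_{k-s+1}$. Then $|w|_k^2\lesssim\Lambda_k4^k\|w\|^2$, where*

- *$\Lambda_k=k$ for Gauss–Seidel in any order, and for Jacobi with $\omega_k=1/\rho_k$;*
- *$\Lambda_k=1$ for $\ell_1$-Jacobi;*
- *$\Lambda_k=s$ for fine-to-coarse Gauss–Seidel, even if only the nodes with $g(z)>k-s$ are relaxed.*

*Proof.* Let $\widetilde w=\sum_z|w(z)|\phi_z$. By (8), $\widetilde w^2\le\sum_zw(z)^2\phi_z$, so (9) gives $\|\widetilde w\|\lesssim\|w\|$. Every partial sum $w'$ of the nodal expansion of $w$ satisfies $|w'|\le\widetilde w$. The inverse inequality on level-$k$ elements then gives
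$$\|\pi_zw'\|_E^2\lesssim\int_{\operatorname{supp}\phi_z}|\nabla w'|^2\lesssim4^k\int_{\operatorname{supp}\phi_z}\widetilde w^2.$$
Thus each generation contributes at most $C4^k\|w\|^2$ to the Gauss–Seidel bound of Lemma 3. There are at most $k+1$ generations, which settles the case of an arbitrary order.

A node with $g(z)\le k-s$ is not interior to $\Omega_{k-s+1}$, so $w(z)=0$. In a fine-to-coarse order these nodes come last, and the partial sums attached to them vanish. Only $s$ generations contribute, whether or not the remaining nodes are relaxed.

On a level-$k$ element with barycenter $x_0$, nonnegativity gives $|\nabla\phi_y|\lesssim2^k\phi_y(x_0)$. With (8), this yields $D_z\lesssim4^k\int_\Omega\phi_z$. The overlap bound gives $\rho_k\le(n+1)(k+1)$. Both Jacobi cases now follow from Lemma 3 and (9). $\square$

The next lemma replaces the usual duality argument. Its proof is a version, across levels, of Widman's hole-filling technique [15].

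**Lemma 5 (Approximation property).** *There is a constant $\eta\in(0,1/8]$ with the following property. If $1\le k\le J$ and $d\in V_J$ is $a$-orthogonal to $V_{k-1}$, then*
$$\|\widehat Q_jd\|_E+2^j\|d-\widehat Q_jd\|\lesssim2^{-\eta(k-j)}\|d\|_E\qquad(0\le j<k).$$

*Proof.* Put
$$\beta_l=2^l\|(\overline Q_l-\overline Q_{l-1})d\|,\qquad b_j^2=\sum_{l>j}2^{-(l-j)/2}\beta_l^2.$$
Then $2^j\|d-\overline Q_jd\|\le b_j$. By (7) and the inverse inequality,
$$2^j\|d-\widehat Q_jd\|+\|\widehat Q_jd-\overline Q_jd\|_E\lesssim b_j.\tag{10}$$
For $j<k$ we have $a(d,\widehat Q_jd)=0$. Hence (6) and (10) give
$$\|\widehat Q_jd\|_E^2=a(\widehat Q_jd-\overline Q_jd,\widehat Q_jd)-\sum_{l>j}a((\overline Q_l-\overline Q_{l-1})d,\widehat Q_jd)\lesssim b_j\|\widehat Q_jd\|_E.$$
So the left side in the lemma is at most $Cb_j$, and also $\|\overline Q_jd\|_E\lesssim b_j$. By (5),
$$\sum_{l\le j}\beta_l^2\lesssim\sum_{l>j}2^{-(l-j)/2}\beta_l^2\qquad(0\le j<k).\tag{11}$$

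Let $1<\lambda\le2^{1/4}$, and set $Y=\sum_{l<k}\lambda^{k-l}\beta_l^2$ and $B=\sum_l\beta_l^2$. Multiply (11) by $\lambda^{k-j}$ and sum over $0\le j<k$. Summing the geometric series on both sides gives
$$\frac{Y-B}{\lambda-1}\le C_*\sum_l\lambda^{k-l}\beta_l^2\le C_*(Y+B),$$
with $C_*$ independent of $\lambda$.

Fix $\lambda=4^\eta$ so close to one that $C_*(\lambda-1)\le1/2$. Then $Y\le3B$, and so $\beta_l^2\le3\lambda^{l-k}B$ for every $l$. Consequently $b_j^2\lesssim\lambda^{j-k}B\lesssim4^{-\eta(k-j)}\|d\|_E^2$. $\square$

**Theorem 1.** *There are $C,\alpha>0$, depending only on $\Omega$, $\mathcal T_0$ and $\Theta$, such that the following holds for every $J$ and all grids of Definition 2.*

*(a) Let $q=\min_km_k/k$. For symmetric Gauss–Seidel in any order, and for Jacobi with $\omega_k=1/\rho_k$,*
$$\gamma_J\le\frac{C}{C+\min\{q,q^\alpha\}}.$$

*(b) Let $m=\min_km_k$. For fine-to-coarse symmetric Gauss–Seidel, and for $\ell_1$-Jacobi,*
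$$\gamma_J\le\frac{C}{C+m^\alpha}.$$

*(c) Let $s=\max\{1,\lceil\log_{16}m\rceil\}$. The Gauss–Seidel bound in (b) remains true if, on level $k$, only the nodes with $g(z)>k-s$ are relaxed. One such forward sweep on every level takes at most $3s\dim V_J$ point relaxations in total.*

*Proof.* First let $s\ge1$ be any integer. For $u\in V_J$, put $d_0=P_0u$ and $d_k=(P_k-P_{k-1})u$, so that $\sum_k\|d_k\|_E^2=\|u\|_E^2$. We keep the top $s$ levels of $d_k$ on level $k$ and pass the rest to coarser levels:
$$u_k=(d_k-\widehat Q_{k-s}d_k)+(\widehat Q_k-\widehat Q_{k-1})\sum_{l\ge k+s}d_l .$$
Then $u_k\in V_k$, and $u_k$ is supported in $\Omega_{k-s+1}$ by (7). Telescoping gives $\sum_ku_k=u$ and
$$w_k=\sum_{j>k}u_j=\sum_{l>k}\big(d_l-\widehat Q_{\min\{k,l-s\}}d_l\big).$$

We apply Lemma 5 to each $d_l$. When $k<s$, the first term of $u_k$ is estimated by Poincaré's inequality instead. Since $P_kd_l=0$ for $l>k$, we obtain
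$$2^k\|u_k\|\lesssim2^s\|d_k\|_E+\sum_{l>k}2^{-\eta(l-k)}\|d_l\|_E\qquad(k\ge1),$$
$$\|P_kw_k\|_E\lesssim\sum_{l>k}2^{-\eta\max\{l-k,s\}}\|d_l\|_E\qquad(k\ge0).$$
By Lemma 4 and Young's inequality for convolutions, Lemma 1 applies with
$$c_0\lesssim4^s\max_k\frac{\Lambda_k}{m_k}+s^24^{-\eta s}.\tag{12}$$

For (b) and (c), take $s$ as in (c). Then $\sqrt m\le4^s\le4\sqrt m$, and (12) gives $c_0\lesssim s^2m^{-\eta/2}\lesssim m^{-\alpha}$ with $\alpha=\eta/4$. For (a) with $q\ge1$, argue in the same way with $q$ in place of $m$. For $q<1$, take $s=1$ to get $c_0\lesssim1/q$.

It remains to count the relaxations in (c). There are at most $s\sum_j\#\mathcal I_j$ of them. Each node of $\mathcal I_j\cap\mathcal N_{j-1}$ is an endpoint of a level-$(j-1)$ edge whose midpoint belongs to $\mathcal I_j\setminus\mathcal N_{j-1}$. Hence $\#\mathcal I_j\le3\,\#(\mathcal I_j\setminus\mathcal N_{j-1})$, and $\sum_j\#\mathcal I_j\le3\dim V_J$. $\square$

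For $m=1$, part (c) concerns local smoothing, whose uniform convergence goes back to [8].

### 4.3. Chains of hanging nodes: lower bounds

In this subsection $\Theta=I$, and $\mathcal T_0$ consists of two equilateral triangles of side one that form a rhombus.

The idea of the construction is as follows. If the support of a coarse basis function contains a deeply refined triangle, the function must drop to zero across one fine element along the boundary of that triangle. Nearly all its energy then lies in this boundary layer. Chains of hanging nodes allow many basis functions to share the same layers in slowly varying proportions.

Successive projections along slowly turning directions rotate a vector while removing little energy. This effect is classical; see [14] for its use in the study of Gauss–Seidel. We use it to make the error vanish on each refined triangle at the moment when the nodes of that triangle are relaxed.

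**Definition 3 (Chain of length $M$).** Let $Z=\tau_0\cup\tau_0'$ be a rhombus formed by two triangles of the same level. Let $\tau_0$ have vertices $p_0,p_0',z_0$, the common edge being $p_0'z_0$. Let $\tau_{j+1}$ be the middle child of $\tau_j$, with vertices
$$p_{j+1}=\tfrac12(p_j+z_j),\qquad p'_{j+1}=\tfrac12(p_j+p'_j),\qquad z_{j+1}=\tfrac12(p'_j+z_j).$$
Let $\tau'_{j+1}$ be the child of $\tau_j$ at $p_j'$. It shares the edge $p'_{j+1}z_{j+1}$ with $\tau_{j+1}$.

The chain refines the rhombi $\tau_j\cup\tau_j'$ for $0\le j<M$, and then the single triangle $\tau_M$. Its *chain nodes* are the centers $z_1,\dots,z_M$ of these rhombi. Its *ends* are $p=p_{M+1}$ and $p'=p'_{M+1}$.

**Lemma 6.** *Let $v$ be obtained in one of two ways:*

*(i) from the hat function of $z_{M-i}$ on the level of $\tau_{M-i}$, where $0\le i<M$, by truncating successively at the later chain nodes;*

*(ii) from the constant $1$ on $Z$, by truncating successively at $z_1,\dots,z_M$.*

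*Then $v$ is affine on $\tau_M$, and $0\le v\le2Mv(p)$ there. The pair $(v(p),v(p'))$ equals $2^{-1-i}(1,i)$ in case (i), and $2^{-M}(1,M+1)$ in case (ii).*

*Proof.* After truncation at $z_j$, the function is affine on $\tau_j$ and vanishes at $z_j$. If its values at $(p_j,p_j')$ are $c\,(1,t)$, its values at $(p_{j+1},p'_{j+1})$ are $\frac c2(1,t+1)$. Later truncations do not change these values.

The recursion starts from $\frac12(1,0)$ at index $M-i+1$ in case (i), and from $(1,1)$ at index $1$ in case (ii). The vertex values on $\tau_M$ are $(0,0,1)$ in case (i) with $i=0$. Otherwise they are $2v(p)(1,t,0)$ with $0\le t\le M$. $\square$

We shall put $R$ chains in series. Let $J$ be large, and let $N=2^R$ be the largest power of two with $14N\le J$. The lengths of the chains are $N_r=2^{R+1-r}$ for $1\le r\le R$, so that $\sum_rN_r<2N$.

Let $\mathbf u_1,\dots,\mathbf u_{R+1}$ be the standard basis of $\mathbb R^{R+1}$. We define integers $L_r$, weights $\nu_r=2^{-L_r/2}$ and vectors $\mathbf F_r$ by backward recursion. Start with $L_{R+1}=4N$ and $\mathbf F_{R+1}=\nu_{R+1}\mathbf u_{R+1}$. For $r\le R$, choose $L_r$ and define $\mathbf F_r$ so that
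$$t_r:=\frac{N_r|\mathbf F_{r+1}|}{\nu_r}\in[4,8],\qquad\mathbf F_r=2^{-N_r}\big(\nu_r\mathbf u_r+(N_r+1)\mathbf F_{r+1}\big).\tag{13}$$
Then $2^{-N_r}\le|\mathbf F_r|/|\mathbf F_{r+1}|\le1$, and hence $2^{-2N-2}\le\nu_r/\nu_{R+1}\le N/4$. For large $J$, this gives $3N\le L_r\le9N$.

Finally, for $0\le i<N_r$, set
$$\mathbf f_r=\frac{\mathbf F_r}{|\mathbf F_r|},\qquad\theta_{r,i}=\arctan\frac{t_r\,i}{N_r},\qquad\mathbf g_{r,i}=\cos\theta_{r,i}\,\mathbf u_r+\sin\theta_{r,i}\,\mathbf f_{r+1}.$$

**Definition 4 (The grids).** Let $Z_1=\overline\Omega$. For $r=1,\dots,R$, place a chain of length $M=N_r$ on $Z_r$, and make the following choices.

- $K_r$ is the descendant of $\tau_{M+1}$ of level $L_r$ with vertex $p$.
- If $r<R$, take the descendant of $\tau_{M+1}$ with vertex $p'$ that is $6R$ levels finer than $\tau_M$. Then $Z_{r+1}$ is the union of two of its children that share an edge.
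- If $r=R$, then $K_{R+1}=Z_{R+1}$ is the descendant of $\tau_{M+1}$ of level $L_{R+1}$ with vertex $p'$.

We refine the triangles prescribed by the chains, the triangles $K_r$, and all ancestors of these. We also refine all descendants of the $K_r$ of level less than $J$. The region $\Omega_k$ is the union of the refined triangles of level $k-1$.

For large $J$, the chains and the $6R$ levels following each of them use at most $2N+R(6R+1)\le3N$ levels. The definition is therefore consistent with $L_r\ge3N$.

The children of $\tau_{M+1}$ at $p$ and $p'$ meet in only one point. Hence two refined triangles of the same level share an edge only if they form a rhombus of a chain or lie in the same $K_r$. For $k\ge13N$, the set $\mathcal N_k$ thus consists of the chain nodes and the level-$k$ nodes interior to the $K_r$.

Let $X_k^r$ be the space of functions in $V_k$ supported in $K_r$. Let $\psi_k^r\in X_k^r$ equal one at all level-$k$ nodes interior to $K_r$, with $\psi_k^r=0$ if there are none. Put $\mu_k=(2\sqrt3\,2^k)^{1/2}$.

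**Lemma 7 (Boundary layers).** *A function in $X_J^r$ that is $a$-orthogonal to $X_k^r$ is $a$-orthogonal to $V_k$. Moreover, $P_k\psi_J^r=\psi_k^r$ for all $k\le J$, and*
$$\|\psi_k^r\|_E^2=\mu_k^2\nu_r^2\,(1-2^{L_r+1-k})\qquad(k>L_r).$$

*Proof.* The neighbors of $K_r$ are not refined, so every $v\in V_k$ is affine along each side of $K_r$. On $K_r$ it is therefore the sum of an affine function and a member of $X_k^r$. Affine functions are $a$-orthogonal to $H_0^1(K_r)$. This proves the first claim.

On the equilateral grid, $a(v,\overline\phi_{k,z})=3^{-1/2}\sum_y(v(z)-v(y))$ for $v\in\overline V_k$, where $y$ runs over the six neighbors of $z$. Along each side of $K_r$, the first row of interior nodes has $2^{k-L_r}-2$ members, and each has two neighbors on that side. Let $\Gamma_k^1,\Gamma_k^2,\Gamma_k^3$ be the lines through these rows. For $v\in X_k^r$ we obtain
$$a(\psi_k^r,v)=\frac2{\sqrt3}\sum_{i=1}^3\ \sum_{z\in\Gamma_k^i}v(z)=\frac2{\sqrt3}\sum_{i=1}^32^k\int_{\Gamma_k^i}v\,ds,$$
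where $z$ runs over level-$k$ nodes. Taking $v=\psi_k^r$ gives the norm.

Now let $v\in X_k^r$ be a level-$k$ hat function. Its integral over $\Gamma_J^i$ is $2^{k-J}\cdot2^{-k}$ if its node lies on $\Gamma_k^i$, and zero otherwise. Applying the formula on levels $J$ and $k$ gives $a(\psi_J^r,v)=a(\psi_k^r,v)$. The first claim then yields $P_k\psi_J^r=\psi_k^r$. $\square$

On a fixed level $k\ge13N$, we identify $\mathbf u_r$ with $\psi_k^r/\|\psi_k^r\|_E$. This embeds $\mathbb R^{R+1}$ isometrically in $V_k$, and
$$\psi_k^r=\mu_k\nu_r\big(1+O(2^{-4N})\big)\mathbf u_r,\qquad\mu_k\nu_r\ge2^{2N}.\tag{14}$$

**Lemma 8 (Directions of the basis functions).** *Let $13N\le k\le J$, and let $z=z_{N_r-i}$ be a node of chain $r$. Then $\pi_z$ differs by $O(N^{-3})$, in the energy operator norm, from the orthogonal projection onto $\mathbf g_{r,i}$.*

*Proof.* Let $\phi_z^\circ$ be obtained from the hat function of $z$ by truncating only at the later chain nodes, including those of later chains. It takes values in $[0,1]$ and is piecewise affine on a grid of $O(N)$ equilateral triangles. Hence $\|\phi_z^\circ\|_E^2\lesssim N$.

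The function $\phi_z^\circ$ is affine on each $K_j$. Comparing values on $\mathcal N_k$ shows that
$$\phi_z=\phi_z^\circ-\sum_j\chi_j(\phi_z^\circ),\tag{15}$$
where $\chi_j(v)\in X_k^j$ interpolates $v$ at the interior level-$k$ nodes of $K_j$. Note that $\chi_j(1)=\psi_k^j$. Only $O(2^{k-L_j})$ level-$k$ elements touch $\partial K_j$, so
$$\|\chi_j(v)\|_E\lesssim\mu_k\nu_j\max_{K_j}|v|\qquad\text{for affine }v.\tag{16}$$

Let $h_r$ be obtained from the constant $1$ on $Z_r$ by truncating at the nodes of chains $r,\dots,R$, and let $h_{R+1}=1$. The sets $K_r$ and $Z_{r+1}$ lie in triangles at $p$ and $p'$ that are $N^{6}$ times smaller than $\tau_M$. On these triangles, the functions of Lemma 6 vary by at most $2N^{-5}v(p)$. Since truncation is linear and order preserving, we obtain the pointwise relations
$$h_r=2^{-N_r}\big(1+O(N^{-5})\big),\qquad2^{1+i}\phi_z^\circ=1+O(N^{-5})\qquad\text{on }K_r,$$
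$$h_r=2^{-N_r}\big(N_r+1+O(N^{-5})\big)h_{r+1},\qquad2^{1+i}\phi_z^\circ=\big(i+O(N^{-5})\big)h_{r+1}\qquad\text{on }Z_{r+1}.$$

Backward induction and (13) give $\nu_jh_r=(1+O(RN^{-5}))\,\mathbf F_r\cdot\mathbf u_j$ on $K_j$ for $j\ge r$. Consequently
$$2^{1+i}\nu_j\phi_z^\circ=\big(i+O(RN^{-4})\big)\,\mathbf F_{r+1}\cdot\mathbf u_j\qquad\text{on }K_j,\quad j>r,$$
while $\phi_z^\circ=0$ on $K_j$ for $j<r$.

Insert these relations into (15), and use (14), (16) and $|\mathbf F_{r+1}|\le4\nu_r$. In the energy norm,
$$-\frac{2^{1+i}}{\mu_k\nu_r}\,\phi_z=\mathbf u_r+\frac{t_r\,i}{N_r}\,\mathbf f_{r+1}+O(RN^{-4})+O(2^{-N}\sqrt N).$$
The main term is parallel to $\mathbf g_{r,i}$ and has norm at least one. Both error terms are $O(N^{-3})$. $\square$

On the levels $k\ge13N$ we use the following Gauss–Seidel order:
$$K_1,\ \text{chain }1,\ K_2,\ \text{chain }2,\ \dots,\ K_R,\ \text{chain }R,\ K_{R+1}.\tag{17}$$
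The nodes inside each $K_r$ are taken in any order. Chain $r$ is traversed from $z_{N_r}$ to $z_1$.

**Lemma 9.** *There is a unit vector $\mathbf x\in\mathbb R^{R+1}$, independent of $k$, such that symmetric Gauss–Seidel with the order (17) satisfies*
$$a((I-S_k)\mathbf x,\mathbf x)\lesssim1/N\qquad(13N\le k\le J).$$

*Proof.* Let $\widetilde G$ be the forward sweep in which the projections at the chain nodes are replaced by those onto the $\mathbf g_{r,i}$. There are fewer than $2N$ chain nodes, so Lemma 8 gives $\|G-\widetilde G\|_E\lesssim N^{-2}$.

In $\widetilde G$, chain $r$ acts only in the plane spanned by the orthonormal vectors $\mathbf u_r$ and $\mathbf f_{r+1}$. Write $\theta_r=\theta_{r,N_r-1}$. Since $\theta_{r,0}=0$, the chain maps
$$\mathbf f_{r+1}\longmapsto\Pi_r(\cos\theta_r\,\mathbf f_{r+1}-\sin\theta_r\,\mathbf u_r),\qquad\Pi_r=\prod_{i=1}^{N_r-1}\cos(\theta_{r,i}-\theta_{r,i-1})>0.$$
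The angle increments are at most $8/N_r$, so $1-\Pi_r^2\le64/N_r$. Also $\tan\theta_r\ge2$, so $\kappa_r:=\Pi_r\cos\theta_r\le1/\sqrt5$.

Set $\mathbf x_{R+1}=\mathbf u_{R+1}$ and $y_{R+1}=1$. For $r=R,\dots,1$ define
$$y_r=\kappa_r^{-1}\,\mathbf x_{r+1}\cdot\mathbf f_{r+1},\qquad\mathbf x_r=\mathbf x_{r+1}+(1-\kappa_r)\,y_r\,\mathbf f_{r+1}.$$
For $r\le R$, the vector $\mathbf x_r$ lies in the span of $\mathbf u_{r+1},\dots,\mathbf u_{R+1}$, and $\mathbf x_r\cdot\mathbf f_{r+1}=y_r$. Hence $\mathbf x_r\cdot\mathbf f_r=(\mathbf f_r\cdot\mathbf f_{r+1})\,y_r$, where $\mathbf f_r\cdot\mathbf f_{r+1}\ge4/\sqrt{17}$ by (13). Since $4\sqrt{5/17}>2$, it follows that
$$y_r\ge2y_{r+1}>0\qquad(1\le r\le R).$$

Apply $\widetilde G$ to $\mathbf x_1$. We claim that, when the sweep reaches $K_r$, the error equals $\mathbf x_r$ plus a combination of $\mathbf u_1,\dots,\mathbf u_{r-1}$. This is clear for $r=1$. If it holds for some $r\le R$, the error vanishes on $K_r$, and the relaxations there do nothing. Chain $r$ then turns $\mathbf x_r$ into $\mathbf x_{r+1}$ plus a multiple of $\mathbf u_r$. This proves the claim.

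Chain $r$ removes the energy $(1-\Pi_r^2)y_r^2$. The final relaxations in $K_{R+1}$ remove at most $y_{R+1}^2$. Therefore
$$\|\mathbf x_1\|_E^2-\|\widetilde G\mathbf x_1\|_E^2\le y_1^2\Big(\sum_{r=1}^R\frac{64\cdot4^{1-r}}{2^{1-r}N}+4^{-R}\Big)\le\frac{129}N\|\mathbf x_1\|_E^2.$$
Take $\mathbf x=\mathbf x_1/|\mathbf x_1|$ and recall that $a((I-S_k)\mathbf x,\mathbf x)=1-\|G\mathbf x\|_E^2$. $\square$

**Theorem 2.** *There are absolute constants $C$ and $J_0$ such that the following holds for $J\ge J_0$, for the Laplacian on the grids of Definition 4. Let $m=\max_km_k$.*

*(a) Symmetric Gauss–Seidel, with the order (17) on the levels $k\ge13N$ and any order on the others, has $\gamma_J\ge1-Cm/J$.*

*(b) We have $\rho_J\ge J/C$. Jacobi with any damping factors $0<\omega_k\le1/\rho_k$ has $\gamma_J\ge1-Cm/J$.*

*(c) Jacobi with arbitrary damping factors has $\gamma_J\ge\frac14(\omega_J\rho_J-1)^{2m_J}$. In particular, for any fixed damping factor, the cycle diverges when $J$ is large enough.*

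*Proof.* (a) Take $\mathbf x$ from Lemma 9 and put
$$e=\sum_r\frac{\mathbf x\cdot\mathbf u_r}{\mu_J\nu_r}\,\psi_J^r.$$
Lemma 7 gives $\|P_ke\|_E\le2^{(k-J)/2}$ for all $k$. For $k\ge13N$, together with (14), it gives
$$P_ke=2^{(k-J)/2}\big(\mathbf x+O(2^{-4N})\big).$$
In particular, $\|e\|_E\ge1/2$. Use (3) and Lemma 9 on the levels $k\ge13N$, and (2) on the others:
$$\sum_k\delta_k(e)\lesssim\sqrt{m/N}\sum_{k\le J}2^{(k-J)/2}+2^{-N/2}\lesssim\sqrt{m/N}.$$
Since $N>J/28$, Lemma 2 proves (a).

(b) We have $\cos^2\theta_{1,i}\ge1/65$ for all $i$. By Lemma 8,
$$\rho_J\ge\sum_{z\in\text{chain }1}\|\pi_z\mathbf u_1\|_E^2\gtrsim N.$$
Since $\dim X_J^1-\dim X_{J-1}^1>2N$, there is a nonzero $e\in X_J^1$ that is $a$-orthogonal to $X_{J-1}^1$ and to the level-$J$ basis functions of all chain nodes. By Lemma 7, $\delta_k(e)=0$ for $k<J$.

Each element lies in the support of at most three level-$J$ hat functions, so $\sum_z\|\pi_ze\|_E^2\le3\|e\|_E^2$. By (3), $\delta_J(e)^2\le6m\omega_J\|e\|_E^2$. Lemma 2 gives $1-\gamma_J\le24m/\rho_J$.

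(c) Let $x$ be a unit eigenvector of $\sum_z\pi_z$ on $V_J$ with eigenvalue $\rho_J$. Let $U=\operatorname{span}\{\psi_J^r:1\le r\le R+1\}$. In the identity $\rho_Jx=\sum_z\pi_zx$, the nodes inside the $K_r$ contribute a vector of norm at most $3$. By Lemma 8, the chain nodes contribute a vector within $O(N^{-2})$ of $U$. Hence $x$ is within $O(1/N)$ of $U$.

By Lemma 7, $\|P_{J-1}v\|_E^2\le\frac12\|v\|_E^2$ for $v\in U$. So $\|(I-P_{J-1})x\|_E^2\ge1/4$ for large $J$. Since $S_Jx=(1-\omega_J\rho_J)x$, the claim follows from (1). $\square$

Theorems 1(a) and 2 determine the worst case. For the Laplacian on the rhombus, with $m$ steps on each level,
$$\sup\frac1{1-\gamma_J}\simeq1+\frac Jm.$$
For Gauss–Seidel, the supremum is over grids and orders. For Jacobi with $\omega_k=1/\rho_k$, it is over grids.

**Remark 1.** Take $m=1$ in Theorem 2(a), and on each level $k$ delete the relaxations at the nodes with $g(z)<k$. Fewer than $J$ nodes per level are affected. What remains is local smoothing, which converges uniformly by Theorem 1(c). These few exact relaxations are thus responsible for the whole loss.

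### 4.4. A reentrant refinement region: limits on the exponent

For the Laplacian on a convex polygon, uniform refinement gives the rate $1/m$ [7]. We show that hanging nodes can destroy this rate.

**Theorem 3.** *Let $\Theta=I$, and let $\mathcal T_0$ consist of the six equilateral triangles of a regular hexagon with side one and center $0$. Let $\Sigma$ be the union of five of them, and let $\Omega_k=\Sigma$ for all $k\ge1$. Use any smoother of Definition 1 at all nodes, with $\omega_k\le1/\rho_k$ for Jacobi, and take $m_k=m$. If $\gamma_J\le Cm^{-\alpha}$ for some $C$ and all $J$ and $m$, then $\alpha\le3/5$.*

*Proof.* Suppose that the bound holds with $3/5<\alpha<1$, and allow implied constants to depend on $C$ and $\alpha$. In polar coordinates on $\Sigma$, with $0\le\theta\le5\pi/3$, let
$$u=\zeta(r)\,r^{3/5}\sin(3\theta/5),$$
and extend $u$ by zero. Here $\zeta$ is smooth, equals one near $0$, vanishes for $r\ge1/2$, and satisfies $\int_0^1\zeta(r)r^{-2/5}(1-r)\,dr=0$. Then $f=-\Delta u$ is bounded in $\Sigma$.

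On the two radial sides of $\Sigma$, every $v\in V_k$ equals $v(0)(1-r)$. The boundary term in Green's formula therefore vanishes, and $a(u,v)=\int_\Sigma fv$ for all $v\in V_k$.

Let $x=P_ku$ be the Galerkin approximation of $u$. At each of the $O(4^k)$ nodes interior to $\Sigma$, we have $\|\pi_zx\|_E\lesssim4^{-k}$. The only other node is the origin. Inside $\Sigma$, its basis function is supported in strips of width at most $2^{-k}$, so $\|\pi_0x\|_E\lesssim2^{-k}$. By (4), $a((I-S_k)x,x)\lesssim4^{-k}$, and hence
$$\|(I-S_k^m)x\|_E\lesssim\min\{1,\sqrt m\,2^{-k}\}.$$

Since $S_k^m\to0$ as $m\to\infty$, we can write $x=(I-S_k)x+\sum_{i\ge0}S_k^{2^i}(I-S_k^{2^i})x$. Inequality (1) with $J=k$ gives
$$\|P_ku-P_{k-1}u\|_E\lesssim2^{-k}+\sum_{i\ge0}2^{-i\alpha/2}\min\{1,2^{i/2-k}\}\lesssim2^{-\alpha k}.$$
Because $u\in H_0^1(\operatorname{int}\Sigma)$, we have $P_ku\to u$, and therefore $\|u-P_ku\|_E\lesssim2^{-\alpha k}$.

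On a level-$k$ triangle of $\Sigma$ at the origin, $\nabla P_ku$ is constant. For large $k$, the gradient $\nabla u$ is nonconstant there and homogeneous of degree $-2/5$. Scaling gives $\|u-P_ku\|_E\gtrsim2^{-3k/5}$, a contradiction. $\square$

## 5. Conclusions

On grids with arbitrary hanging nodes, global Jacobi and Gauss–Seidel smoothing need, in the worst case, a number of steps that grows linearly with the level. The cause is a family of nodal basis functions that share the same boundary layers and are almost parallel in energy. Sorting the Gauss–Seidel sweep by generation, or using the $\ell_1$ diagonal, removes the loss. One step then gives uniform convergence, and further steps drive the contraction number to zero at an algebraic rate.

Our proof gives only a small, non-explicit exponent $\alpha$, and the best value remains open. The grids of Theorem 2 have disconnected refinement regions and exponentially many hanging nodes on some edges. We do not know whether a comparable loss can occur on 1-irregular grids.
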